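# SHORT PROOF OF TANGENT CONE NECESSARY OPTIMALITY CONDITION FOR POLYNOMIAL OPTIMIZATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of a theorem of Iori and Ohtsuka on minimizing a real polynomial subject to polynomial equality constraints. The theorem asserts that every local minimizer, with no constraint qualification, satisfies the equations that their algorithm extracts from a tangent cone. We show that if a feasible point violates one of the equations, then the penalty function has no stationary point near it for large penalty parameters. Its minimum over a small ball is therefore attained on the boundary sphere, and compactness yields a feasible point of lower cost on that sphere. The proof needs no projective space, sequential optimality condition, convergence theorem for penalty methods, or secant line description of the tangent cone. A small modification shows that the decrease in cost is at least proportional to the radius. Two examples are worked out by hand.

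**Keywords:** Nonlinear programming, optimality condition, polynomial optimization, penalty function, tangent cone

## 1. Introduction

Necessary optimality conditions reduce the search for minimizers to the examination of a set of candidates. The Karush-Kuhn-Tucker (KKT) conditions do so by means of equations, but they are guaranteed to hold at a minimizer only under a constraint qualification (CQ). For a simple instance, minimize $x_1$ on the curve $x_1^3-x_2^2=0$. The origin is the global minimizer. The gradient of the constraint vanishes there and that of the cost does not, so no Lagrange multiplier exists.

The approximate-KKT conditions of Andreani et al. [1] hold at every local minimizer, but they assert the existence of a sequence and are not equations. For polynomial problems, Iori and Ohtsuka [6] obtained equations that require no CQ. Their algorithm homogenizes the stationary conditions of a penalty function and computes a tangent cone. Their main theorem [6, Theorem 5.1] states that every local minimizer solves the resulting equations.

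The proof in [6] has three stages. First, the convergence theorem for the quadratic penalty method provides stationary points that tend to the minimizer. Next, this sequence is carried from one chart of a projective space to another. Finally, its image is related to the tangent cone through limits of secant lines. We are not aware of a published simplification of this proof.

The proof given here starts from a point that violates the equations and produces better feasible points. Apart from continuity and a polynomial identity, it uses three facts:

- a continuous function attains its minimum on a closed ball;
- the gradient vanishes at an interior minimizer;
- nested nonempty compact sets have a common point.

Both ingredients of the argument are classical. Comparing the values of a localized penalty function at the center and on the boundary of a small ball is the idea of McShane's proof of the multiplier rule [7], which we use in contrapositive form. Other short proofs of that rule by penalty functions are given in [3, 5]. Dividing a polynomial by the lowest power of a scaling factor is the standard calculation behind the geometric description of tangent cones [4, Chapter 9, Section 7]. The theorem and the algorithm belong to [6]. Our contribution is to show that these two devices, applied directly to the defining polynomials of the cone, replace all three stages above.

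As in [6], we treat the constrained optimization problem (COP)

$$\min_{\boldsymbol x} f(\boldsymbol x)\quad\text{s. t. } g(\boldsymbol x)=\mathbf 0, \tag{1.1}$$

where $f:\mathbf R^n\to\mathbf R$ and the components of $g:\mathbf R^n\to\mathbf R^m$ are polynomials. Its feasible set is denoted by $\mathcal X$. We impose no regularity on $\mathcal X$, and minimizers need not be isolated.

Section 2 recalls the definitions needed to state the theorem, and Section 3 contains the whole proof. Section 4 sharpens the decrease in cost, Section 5 presents examples, and Section 6 closes the paper.

### Notations

The Euclidean norm is $\|\cdot\|$. The closed ball with center $\boldsymbol z$ and radius $\varepsilon$ is $\mathcal B_\varepsilon(\boldsymbol z)$, and its boundary sphere is $\mathcal S_\varepsilon(\boldsymbol z)$. A subscript $\boldsymbol x$ indicates the gradient with respect to $\boldsymbol x$. We write $\mathcal V(A)$ for the set of common real zeros of a set $A$ of polynomials, and $\mathcal I(V)$ for the ideal of real polynomials vanishing on a set $V$. The nonzero homogeneous component of lowest degree of a polynomial $h$ is $h^{\min}$, with $0^{\min}:=0$.

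## 2. Mathematical Preliminaries

This section restates the construction of [6]. Only definitions are taken from that paper.

### 2.1. Penalty function and homogenization

For $r\in\mathbf R$ and $\boldsymbol y\in\mathbf R^n$, the localized penalty function is

$$P(\boldsymbol x;r,\boldsymbol y):=f(\boldsymbol x)+\|\boldsymbol x-\boldsymbol y\|^2+r\|g(\boldsymbol x)\|^2 . \tag{2.1}$$

Let $F_i(\boldsymbol x,\boldsymbol y,r):=\partial P/\partial x_i$, and let $d_i$ be the total degree of $F_i$. Homogenizing $F_i$ with a new variable $\rho$, and then setting the coordinate corresponding to $r$ equal to one, gives the polynomial

$$\mathcal F_i(\rho,\boldsymbol\xi,\boldsymbol\eta):=\rho^{d_i}F_i(\boldsymbol\xi/\rho,\ \boldsymbol\eta/\rho,\ 1/\rho). \tag{2.2}$$

The set $\mathcal F:=\{\mathcal F_1,\dots,\mathcal F_n\}$ is the one defined in [6, equation (4.7)]. Substitution into (2.2) shows that, for $r>0$,

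$$P_{\boldsymbol x}(\boldsymbol x;r,\boldsymbol y)=\mathbf 0\quad\Longrightarrow\quad(1/r,\ \boldsymbol x/r,\ \boldsymbol y/r)\in\mathcal V(\mathcal F). \tag{2.3}$$

### 2.2. Tangent cone and algorithm

**Definition 2.1.** *The tangent cone at the origin of a real algebraic set $V$ is*

$$C_{\mathbf 0}(V):=\mathcal V(\{h^{\min}\mid h\in\mathcal I(V)\}).$$

**Algorithm 1** (Iori and Ohtsuka [6])

1. Form $F_1,\dots,F_n$ from COP (1.1).
2. Form $\mathcal F$ by (2.2).
3. Find polynomials $G_1,\dots,G_l\in\mathbf R[\rho,\boldsymbol\xi,\boldsymbol\eta]$ that define $C_{\mathbf 0}(\mathcal V(\mathcal F))$.
4. Return $\mathcal G_i(\boldsymbol x):=G_i(1,\boldsymbol x,\boldsymbol x)$ for $i=1,\dots,l$.

The only property of step 3 that we use is that each $G_i$ vanishes on $C_{\mathbf 0}(\mathcal V(\mathcal F))$.

**Remark 2.1.** The Gröbner basis procedure suggested in [6] for step 3 also has this property. It homogenizes $\mathcal F$ with one more variable, takes a Gröbner basis of the ideal so generated, sets that variable to one, and keeps the lowest components. Each output is thus $h^{\min}$ for some $h$ in the ideal generated by $\mathcal F$, and it vanishes on the cone by Definition 2.1. We do not need to know that these outputs define the cone exactly.

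## 3. Descent on Spheres and Necessary Condition for Optimality

Let $h\in\mathbf R[\rho,\boldsymbol\xi,\boldsymbol\eta]$ be nonzero, and write it as a sum of homogeneous components $h=h_e+h_{e+1}+\cdots$, where $h_j$ has degree $j$ and $h_e=h^{\min}$. The polynomial

$$H(\rho,\boldsymbol x,\boldsymbol y):=h_e(1,\boldsymbol x,\boldsymbol y)+\rho\,h_{e+1}(1,\boldsymbol x,\boldsymbol y)+\cdots$$

satisfies

$$h(\rho,\rho\boldsymbol x,\rho\boldsymbol y)=\rho^eH(\rho,\boldsymbol x,\boldsymbol y),\qquad H(0,\boldsymbol x,\boldsymbol y)=h^{\min}(1,\boldsymbol x,\boldsymbol y). \tag{3.1}$$

If $h$ vanishes on $\mathcal V(\mathcal F)$, then by (2.3) and (3.1) there can be no stationary point of $P$ where $H(1/r,\boldsymbol x,\boldsymbol y)\neq0$. This observation leads to the following lemma.

**Lemma 3.1.** *Let $\boldsymbol z\in\mathcal X$, and suppose that $h^{\min}(1,\boldsymbol z,\boldsymbol z)\ne0$ for some $h\in\mathcal I(\mathcal V(\mathcal F))$. Then, for all sufficiently small $\varepsilon>0$, the sphere $\mathcal S_\varepsilon(\boldsymbol z)$ contains a feasible point $\boldsymbol x^*$ with $f(\boldsymbol x^*)\le f(\boldsymbol z)-\varepsilon^2$.*

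*Proof.* Since $H(0,\boldsymbol z,\boldsymbol z)\neq0$, there is $\delta>0$ such that $H(\rho,\boldsymbol x,\boldsymbol z)\neq0$ for $0\le\rho\le\delta$ and $\boldsymbol x\in\mathcal B_\delta(\boldsymbol z)$. Fix $\varepsilon\in(0,\delta]$, and let $r\ge1/\delta$. For $\boldsymbol x\in\mathcal B_\varepsilon(\boldsymbol z)$, we have

$$h(1/r,\ \boldsymbol x/r,\ \boldsymbol z/r)=r^{-e}H(1/r,\boldsymbol x,\boldsymbol z)\ne0,$$

so, by (2.3), $P(\,\cdot\,;r,\boldsymbol z)$ has no stationary point in this ball.

The minimum of $P(\,\cdot\,;r,\boldsymbol z)$ over the ball is therefore attained on the sphere, and it is at most $P(\boldsymbol z;r,\boldsymbol z)=f(\boldsymbol z)$. Hence the compact set

$$K_r:=\{\boldsymbol x\in\mathcal S_\varepsilon(\boldsymbol z)\mid f(\boldsymbol x)+\varepsilon^2+r\|g(\boldsymbol x)\|^2\le f(\boldsymbol z)\} \tag{3.2}$$

is nonempty. These sets shrink as $r$ increases, so they have a common point $\boldsymbol x^*$. The inequality in (3.2) holds at $\boldsymbol x^*$ for all $r\geq 1/\delta$, which forces $g(\boldsymbol x^*)=\mathbf 0$ and $f(\boldsymbol x^*)\le f(\boldsymbol z)-\varepsilon^2$. □

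The main theorem of [6] follows at once.

**Theorem 3.1** ([6, Theorem 5.1]). *Let $\mathcal G_1,\dots,\mathcal G_l$ be the output of Algorithm 1. Every local minimizer $\hat{\boldsymbol x}$ of COP (1.1) satisfies*

$$\mathcal G_i(\hat{\boldsymbol x})=0\qquad(i=1,\dots,l). \tag{3.3}$$

*Proof.* No feasible point sufficiently near $\hat{\boldsymbol x}$ has a lower cost, so Lemma 3.1 gives $h^{\min}(1,\hat{\boldsymbol x},\hat{\boldsymbol x})=0$ for all $h\in\mathcal I(\mathcal V(\mathcal F))$. By Definition 2.1, this means that $(1,\hat{\boldsymbol x},\hat{\boldsymbol x})$ lies in $C_{\mathbf 0}(\mathcal V(\mathcal F))$, where every $G_i$ vanishes. □

**Remark 3.1.** We did not assume that $\mathbf 0\in\mathcal V(\mathcal F)$. This follows whenever a local minimizer exists. Otherwise some $\mathcal F_i^{\min}$ would be a nonzero constant, and the cone would be empty.

**Remark 3.2.** In [6, equations (3.5) and (3.6)], the gradient of the penalty term is displayed without its factor 2. That version amounts to replacing $g$ with $g/\sqrt2$. Since this leaves $\mathcal X$ unchanged, Theorem 3.1 covers it as well.

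## 4. Rate of Descent

The proof of Theorem 3.1 is complete, and it used only $\boldsymbol y=\boldsymbol z$. Letting $\boldsymbol y$ vary improves the decrease $\varepsilon^2$ to one of first order.

**Proposition 4.1.** *Let $\boldsymbol z\in\mathcal X$, and suppose that $\mathcal G_i(\boldsymbol z)\ne0$ for some output $\mathcal G_i$ of Algorithm 1. Then there is $\delta>0$ such that, for every $\varepsilon\in(0,\delta]$, the sphere $\mathcal S_\varepsilon(\boldsymbol z)$ contains a feasible point $\boldsymbol x^*$ with $f(\boldsymbol x^*)\le f(\boldsymbol z)-\delta\varepsilon$.*

*Proof.* The point $(1,\boldsymbol z,\boldsymbol z)$ is outside the cone, so $h^{\min}(1,\boldsymbol z,\boldsymbol z)\neq0$ for some $h\in\mathcal I(\mathcal V(\mathcal F))$. Choose $\delta>0$ such that $H(\rho,\boldsymbol x,\boldsymbol y)\ne0$ whenever $|\rho|$, $\|\boldsymbol x-\boldsymbol z\|$, and $\|\boldsymbol y-\boldsymbol x\|$ are all at most $\delta$. For $\varepsilon\in(0,\delta]$ and $r\ge1/\delta$, put

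$$Q(\boldsymbol x;r):=f(\boldsymbol x)+(\delta/\varepsilon)\|\boldsymbol x-\boldsymbol z\|^2+r\|g(\boldsymbol x)\|^2 .$$

Given $\boldsymbol x\in\mathcal B_\varepsilon(\boldsymbol z)$, the point $\boldsymbol y:=\boldsymbol x-(\delta/\varepsilon)(\boldsymbol x-\boldsymbol z)$ satisfies $\|\boldsymbol y-\boldsymbol x\|\le\delta$ and $Q_{\boldsymbol x}(\boldsymbol x;r)=P_{\boldsymbol x}(\boldsymbol x;r,\boldsymbol y)$. This vector is nonzero by (2.3) and (3.1), so $Q(\,\cdot\,;r)$ has no stationary point in the ball. The second paragraph of the proof of Lemma 3.1 now applies with $Q$ in place of $P$ and $\delta\varepsilon$ in place of $\varepsilon^2$. □

**Remark 4.1.** Consequently, equations (3.3) hold at every $\boldsymbol z\in\mathcal X$ such that $f(\boldsymbol x)\ge f(\boldsymbol z)-o(\|\boldsymbol x-\boldsymbol z\|)$ as $\boldsymbol x\to\boldsymbol z$ in $\mathcal X$. Passing from local minimizers to such points is familiar in variational analysis [8, Theorem 6.11].

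## 5. Examples

Lemma 3.1 can be applied to a single polynomial $h$ without computing the whole cone. In both examples, $h$ is found by canceling the penalty terms.

**Example 1 (Cusp)**

For the problem in Section 1, we have $f=x_1$ and $g=x_1^3-x_2^2$. The polynomials

$$F_1=1+2(x_1-y_1)+6rx_1^2g,\qquad F_2=2(x_2-y_2)-4rx_2g$$

have degrees 6 and 5, and

$$h:=2\xi_2\mathcal F_1+3\xi_1^2\mathcal F_2=2\rho^6\xi_2+4\rho^5\xi_2(\xi_1-\eta_1)+6\rho^4\xi_1^2(\xi_2-\eta_2).$$

This polynomial is homogeneous, so $h^{\min}(1,\boldsymbol x,\boldsymbol x)=2x_2$. Lemma 3.1 excludes all feasible points except the origin, which is the minimizer missed by the KKT conditions.

**Example 2 (Curve of singular points)**

Following [6, Example 2], let $f=\|\boldsymbol x\|^2/2$ and $g=u^2-(x_3-1)^3$, where $u:=x_2-x_1^2+2$. The gradient of $g$ vanishes on the feasible curve $\{(t,t^2-2,1)\mid t\in\mathbf R\}$, so the Fritz John conditions exclude no point of it. The polynomials

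$$F_1=3x_1-2y_1-8rx_1ug,\qquad F_2=3x_2-2y_2+4rug$$

have degrees 8 and 7, and

$$h:=\mathcal F_1+2\xi_1\mathcal F_2=\rho^7(3\xi_1-2\eta_1)+2\rho^6\xi_1(3\xi_2-2\eta_2).$$

Thus $h^{\min}(1,\boldsymbol x,\boldsymbol x)=x_1(1+2x_2)$, which equals $t(2t^2-3)$ on the curve. Lemma 3.1 leaves only $t=0$ and $t=\pm\sqrt{3/2}$. These are the three singular candidates listed in [6, Table 2].

## 6. Conclusion and Future Work

We have reproved the necessary optimality condition of Iori and Ohtsuka for polynomial problems with equality constraints, under the hypotheses of the original theorem. At a feasible point that violates the condition, the penalty function has no nearby stationary points for large penalty parameters, and this places a better feasible point on every small sphere around it.

The argument does not address the number of solutions of (3.3) or the cost of Algorithm 1. It would be useful to know when (3.3) has only finitely many feasible solutions. The study of limits of critical points on perturbed algebraic sets [2] may be relevant to this question.

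## References

[1] R. Andreani, G. Haeser, and J.M. Martínez: On sequential optimality conditions for smooth constrained optimization. *Optimization*, **60-5** (2011), 627–641.

[2] S. Basu and A. Mohammad-Nezhad: On the convergence of critical points on real algebraic sets and applications to optimization. arXiv:2506.20565 (2025).

[3] J. Brinkhuis and V. Protasov: A new proof of the Lagrange multiplier rule. *Operations Research Letters*, **44-3** (2016), 400–402.

[4] D.A. Cox, J. Little, and D. O'Shea: *Ideals, Varieties, and Algorithms* (Springer, Cham, 2015).

[5] G. Haeser and D.O. Santos: A 4-steps elementary proof of existence of Lagrange multipliers. Preprint, *Optimization Online* (2025).

[6] T. Iori and T. Ohtsuka: Limit operation in projective space for constructing necessary optimality condition of polynomial optimization problem. *Journal of the Operations Research Society of Japan*, **63-4** (2020), 114–133.

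[7] E.J. McShane: The Lagrange multiplier rule. *The American Mathematical Monthly*, **80-8** (1973), 922–925.

[8] R.T. Rockafellar and R.J.-B. Wets: *Variational Analysis* (Springer, Berlin, 1998).
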